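# Sharp Constants for Pricing from Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a seller needs in order to post a near-optimal price when the buyer's value distribution is unknown but has a monotone hazard rate (MHR). Huang, Mansour, and Roughgarden showed that the answer is $\tilde\Theta(\epsilon^{-3/2})$, and Jin, Tang, Wang, and Zhang recently removed the factor $\log\epsilon^{-1}$. We determine the sample complexity up to a factor $1+o(1)$.

For a $(1-\epsilon)$-approximation in expectation, it is $(e\kappa^{3/2}+o(1))\,\epsilon^{-3/2}$. Here $\kappa\in(0.13,0.40)$ is the value of a game in which one minimizes a strongly convex function observed in Brownian noise.

For a $(1-\epsilon)$-approximation with probability $1-\delta$, it is $(\frac{3\sqrt6\,e}{16}+o(1))\,\epsilon^{-3/2}\ln\delta^{-1}$ as $\epsilon,\delta\to0$, and a simple formula gives an optimal price.

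Both results extend to $\alpha$-strongly regular distributions, with the exact dependence on $\alpha$. Under both criteria, the empirical reserve is suboptimal. In the high-confidence regime it needs at least $8/\sqrt3\approx4.62$ times the optimal number of samples.

## 1 Introduction

A seller posts a price $p$ to a buyer with value $v\sim D$ and earns $R(p)=p\cdot\Pr[v\ge p]$ in expectation. The seller knows $D$ only through $m$ independent samples. The *regret* of $p$ is $1-R(p)/\max_{p'}R(p')$. The most natural strategy is the *empirical reserve*, the price that would have earned the most on the samples.

The main theorem of Huang, Mansour, and Roughgarden [HMR18] says that for MHR distributions, the empirical reserve has expected regret at most $\epsilon$ with $O(\epsilon^{-3/2}\log\epsilon^{-1})$ samples, and every strategy needs $\Omega(\epsilon^{-3/2})$. Jin, Tang, Wang, and Zhang [JTWZ26, Theorem 39] proved that $O(\epsilon^{-3/2}\log\delta^{-1})$ samples give regret at most $\epsilon$ with probability $1-\delta$. This matches a lower bound in the journal version of [HMR18].

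These results settle the order of growth. They leave open how much data is needed to first order, and whether the empirical reserve wastes a constant fraction of it. We address both questions.

### 1.1 Our Results

Fix $\alpha\in(0,1]$ and let $\mathcal D_\alpha$ be the class of $\alpha$-strongly regular distributions. The MHR class is $\mathcal D_1$. Put
$$q_\alpha=\alpha^{1/(1-\alpha)},\qquad q_1=1/e,\qquad C_\alpha=\frac1{\sqrt\alpha\,q_\alpha},$$
so that $C_1=e$. Let $m_\alpha(\epsilon)$ be the least number of samples with which some strategy, possibly randomized, has expected regret at most $\epsilon$ for every $D\in\mathcal D_\alpha$. Define $m_\alpha(\epsilon,\delta)$ in the same way for regret at most $\epsilon$ with probability at least $1-\delta$.

Our first result uses the criterion of [HMR18]. For the universal constant $\kappa$ of Definition 2.4,
$$m_\alpha(\epsilon)=\big(\kappa^{3/2}+o(1)\big)\,C_\alpha\,\epsilon^{-3/2}\qquad\text{as }\epsilon\to0 .$$
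Our second result is that, as $\epsilon,\delta\to0$ at arbitrary relative rates,
$$m_\alpha(\epsilon,\delta)=\Big(\frac{3\sqrt6}{16}+o(1)\Big)\,C_\alpha\,\epsilon^{-3/2}\ln\frac1\delta .$$
The second bound is attained by a deterministic $O(m^2)$-time strategy that knows neither $\alpha$ nor $\delta$. Our third result is that the empirical reserve attains neither constant. See Table 1.

| Guarantee | Order | Optimal constant | Empirical reserve |
|---|---|---|---|
| In expectation | $\epsilon^{-3/2}$ | $e\kappa^{3/2}\in(0.13,0.68)$ (Thms. 3.1, 4.3) | strictly larger (Thm. 5.1) |
| With probability $1-\delta$ | $\epsilon^{-3/2}\ln\delta^{-1}$ | $3\sqrt6e/16\approx1.248$ (Thms. 3.5, 4.4) | $\ge3e/\sqrt2\approx5.766$ (Thm. 5.3) |

*Table 1: Leading constants of the sample complexity for MHR distributions.*

We characterize and bound $\kappa$, but we have no closed form for it, and the strategy that attains it is not explicit. The regular case $\alpha=0$ is not covered.

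### 1.2 A Few Technical Highlights

First, we identify a limit problem. The analysis in [HMR18] rests on two observations: revenue falls quadratically away from the optimum, and the estimation errors at nearby prices are correlated. We make both exact. In logarithmic coordinates, the loss is asymptotically $\alpha$-strongly convex near the optimum, and the error is a Brownian motion. No smoothness is assumed, so the loss may have kinks and arbitrarily steep walls. We use a small pilot sample to reduce to a compact family of losses.

Second, the high-confidence strategy interpolates between samples. Each pair of samples proposes a compromise price, and every compromise involving the sample next to the monopoly price is good. A min–max formula extracts a good price without identifying that sample.

Third, we improve on the empirical reserve in expectation by adding noise of size $\sigma$ and averaging the resulting prices. In the limit problem, the noise costs $O(\sigma^2)$ and the averaging gains $\Omega(\sigma)$.

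### 1.3 Further Related Work

The sample model goes back to [DRY15, CR14]. Allouah, Bahamou, and Besbes [ABB22] give numerical guarantees for fixed sample sizes. Guo, Huang, and Zhang [GHZ19] treat several bidders, up to logarithmic factors. Hanneke et al. [HKMV26] study learning curves for a fixed distribution.

Several of our tools come from statistics. Brownian limits of empirical maximizers are the subject of cube-root asymptotics [KP90], and passing to a limit experiment is Le Cam's method [LC86]. Combining pairwise comparisons by a min–max rule is in the spirit of estimation by testing [Bir06]. Averaging perturbed estimates is bagging [Bre96], which Bühlmann and Yu [BY02] analyzed in a cube-root problem. Lee and Valiant [LV21] obtain a sharp high-confidence constant for mean estimation.

## 2 Preliminaries

A distribution on $[0,\infty)$ belongs to $\mathcal D_\alpha$ if its support is an interval, and inside that interval it has a positive density $f$ with $\phi(v)-\alpha v$ nondecreasing. Here $\phi(v)=v-(1-F(v))/f(v)$ is the virtual value. As in the hard instances of [HMR18], the density may jump. Revenue increases up to a unique monopoly price and then decreases.

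We work with log-prices $x=\ln p$, and write $x^*$ for the optimal one. Let $S(x)=\Pr[\ln v\ge x]$, and let $\hat S$ be its empirical version. Define
$$G(x)=-x-\ln S(x),\qquad \ell=G-G(x^*),$$
$$\hat G(x)=-x-\ln\hat S(x),\qquad \hat\ell=\hat G-\hat G(x^*).$$
The regret of $x$ is $1-e^{-\ell(x)}\le\ell(x)$, and the sublevel sets of $\ell$ are intervals.

The empirical reserve with *guard* $c$ minimizes $\hat G$ over the log-samples with $\hat S\ge c$. We allow any $c\in[0,q_\alpha]$, which covers both MHR versions in [HMR18]. Asymptotic notation may depend on $\alpha$ and other fixed parameters, but is uniform over $D\in\mathcal D_\alpha$.

**Lemma 2.1** ([HMS08, CR14]). *Every $D\in\mathcal D_\alpha$ has $S(x^*)\ge q_\alpha$.*

A function $g$ is *$a$-strongly convex* if $g(x)-ax^2/2$ is convex.

**Lemma 2.2.** *Let $D\in\mathcal D_\alpha$ and $K>1$, and suppose $a_K:=\alpha-\frac1{4(K-1)}>0$. Then $\Phi_K=(e^{K\ell}-1)/K$ is $a_K$-strongly convex on $\{S>0\}$.*

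*Proof.* Inside the support, $\ell'=\phi(v)/(v-\phi(v))$ almost everywhere, where $v=e^x$. This expression is increasing in $\phi$. Given an interior point $x_0=\ln v_0$, replace $\phi$ by $\phi_0(v)=\phi(v_0)+\alpha(v-v_0)$ and integrate. This defines a smooth function $\ell_0$ near $x_0$ with $\ell_0(x_0)=\ell(x_0)$. Since $(\phi-\phi_0)(v)\cdot(v-v_0)\ge0$, we have $\ell_0\le\ell$. Differentiation gives
$$\ell_0''=(1+\ell_0')\big(\alpha-(1-\alpha)\ell_0'\big).$$
If $x_0$ is at or below the lower end of the support, $\ell_0(x)=\ell(x_0)-(x-x_0)$ has the same properties.

With $z=\ell_0'(x_0)$, the second derivative of $(e^{K\ell_0}-1)/K$ at $x_0$ is
$$e^{K\ell(x_0)}\big(\alpha+(2\alpha-1)z+(K-1+\alpha)z^2\big)\ge a_K .$$
So for $a<a_K$, the continuous function $\Phi_K-ax^2/2$ is touched from below at every point by a function with positive second derivative. Its difference from a chord therefore has no interior maximum, and it is convex. Let $a\uparrow a_K$. ∎

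We use the lemma in two ways. Taking $K=1+1/\alpha$ gives a constant $r_0>0$ such that
$$\ell(x)\le r_0\quad\Longrightarrow\quad \ell(x)\ge\alpha(x-x^*)^2/4. \tag{1}$$
Taking $K=\epsilon^{-1/2}$ with $\epsilon\to0$ gives
$$a_K\to\alpha,\qquad \Phi_K\ge\ell,\qquad \Phi_K=\ell+o(\epsilon)\ \text{ wherever }\ell=O(\epsilon). \tag{2}$$

Throughout, $W$ is a standard Brownian motion, two-sided when necessary. The remaining lemmas of this section are proved in Appendix A.

**Lemma 2.3.** *Let $n\to\infty$, $\alpha^2nh^3\to1$, and $\tau=\alpha h^2$. Compute $\hat G$ from $n$ samples conditioned on $\ln v\ge j$. For $y\ge0$ with $S(j+hy)>0$, put*
$$g(y)=\frac{G(j+hy)-G(j)}\tau,\qquad Y(y)=\frac{\hat G(j+hy)-\hat G(j)}\tau .$$
*Then $Y(y)=g(y)+W_n(y+\alpha hg(y))$, where the law of $W_n$ does not depend on $D$ or $j$. Under a suitable coupling, $W_n\to W$ in probability, uniformly on compact sets.*

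**Definition 2.4** (The limit game). Let $\mathcal K(T,M)$ be the set of nondecreasing functions $k:[0,T]\to[-M,M]$, and write
$$g_k(y)=\frac{y^2}2+\int_0^yk .$$
A *rule* is a Borel map $\rho:C[0,T]\to[0,T]$. Its *risk* at $k$ is $\mathbf E[g_k(\rho(g_k+W))]-\min g_k$. Let $\kappa(T,M)$ be the infimum over rules of the worst-case risk on $\mathcal K(T,M)$, and let
$$\kappa=\sup_{T,M>0}\kappa(T,M).$$
Let $\kappa_{\rm emp}$ be the supremum, over all $T$, $M$ and $k$, of the risk of the rule that returns the minimizer of the observed path. This minimizer is almost surely unique.

**Lemma 2.5.** *(a) $\kappa(T,M)$ is the supremum of the Bayes risks of finitely supported priors on $\mathcal K(T,M)$. (b) Restricting to rules that are continuous in the uniform norm does not change $\kappa(T,M)$.*

**Lemma 2.6.** $0.135<\kappa\le\kappa_{\rm emp}<0.396$.

## 3 Asymptotic Upper Bounds

### 3.1 Expected Revenue Upper Bound

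Let $r_\alpha(m)$ be the infimum, over $m$-sample strategies, of the worst-case expected regret on $\mathcal D_\alpha$.

**Theorem 3.1.** $r_\alpha(m)\le(\kappa+o(1))\,(C_\alpha/m)^{2/3}$.

We first prove a deviation bound. Its exact exponent will be needed in Section 3.2.

**Lemma 3.2.** *Fix $A,B>0$ and $0<c<2ABq_\alpha$. There is $\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$, all $m$ and all $D\in\mathcal D_\alpha$, the following holds with probability at least $1-6e^{-cm\epsilon^{3/2}}$. We have $\|\hat S-S\|_\infty\le\epsilon^{2/3}$, and every $x$ with $\hat S(x)\ge\sqrt\epsilon$ and $\hat\ell(x)\le3\epsilon$ satisfies*
$$\tfrac\alpha4(x-x^*)^2\le\ell(x)\le\hat\ell(x)+A\epsilon+B\sqrt\epsilon\,|x-x^*| .$$
*In particular, such an $x$ has $\ell(x)=O(\epsilon)$ and $|x-x^*|=O(\sqrt\epsilon)$.*

*Proof.* Write $\hat S=U\circ S$, where $U$ is the empirical c.d.f. of $m$ uniform variables, and put $q=S(x^*)$. The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] gives $\sup_u|U(u)-u|\le\epsilon^{2/3}$, except with probability $2e^{-2m\epsilon^{4/3}}$. Appendix B shows that, except with probability $4e^{-2m\lambda\mu/(1+\mu)}$,
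$$U(u)-U(q)-(u-q)\le\lambda+\mu|u-q|\qquad\text{for all }u\in[0,1]. \tag{3}$$
Choose $\theta\in(0,1)$ with $2\theta^2ABq_\alpha>c$, and set $\lambda=\theta Aq\epsilon$ and $\mu=\theta B\sqrt\epsilon$. For small $\epsilon$, both events hold with the required probability.

Take $x$ as in the statement, and let $u=S(x)$ and $d=|x-x^*|$. The ratio $\hat S/S$ is $1+O(\epsilon^{1/6})$ at both $x$ and $x^*$, so $\ell(x)=o(1)$. Now (1) gives the lower bound and $d=o(1)$. Since $\ln(q/u)=\ell(x)+x-x^*$, we also have $u=(1+o(1))q$ and $|u-q|\le(1+o(1))q(d+\ell(x))$. Using $\ln z\le z-1$,
$$
\begin{aligned}
\ell(x)-\hat\ell(x)=\ln\frac{qU(u)}{uU(q)}
&\le\frac{q[U(u)-U(q)-(u-q)]-(u-q)(U(q)-q)}{uU(q)}\\
&\le(\theta+o(1))\big(A\epsilon+B\sqrt\epsilon\,d+B\sqrt\epsilon\,\ell(x)\big).
\end{aligned}
$$
It follows that $\ell(x)=O(\epsilon+\sqrt\epsilon\,d)$. The last term is thus $o(\epsilon+\sqrt\epsilon\,d)$, and it is absorbed because $\theta<1$. ∎

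**Corollary 3.3.** *There are $c,\epsilon_0>0$ such that for $\epsilon\le\epsilon_0$, the following holds with probability at least $1-6e^{-cm\epsilon^{3/2}}$. We have $\hat S(x^*)\ge q_\alpha/2$, and every $x$ with $\hat S(x)\ge q_\alpha/2$ and $\hat\ell(x)\le\epsilon$ satisfies $\ell(x)\le4\epsilon$ and $\hat\ell(x)\ge-\epsilon$.*

*Proof.* Take $A=1/2$ and $B=\sqrt\alpha/2$. Then $B\sqrt\epsilon\,d\le\epsilon/2+\alpha d^2/8\le\epsilon/2+\ell(x)/2$. Hence $0\le\ell(x)\le2\hat\ell(x)+2\epsilon$. ∎

*Proof of Theorem 3.1.* Fix a small $\gamma>0$, and let $L\ge1$ be a constant chosen below. Set
$$n=\lfloor(1-2\gamma)q_\alpha m\rfloor,\qquad h=(\alpha^2n)^{-1/3},\qquad \tau=\alpha h^2\sim\Big(\frac{C_\alpha}{(1-2\gamma)m}\Big)^{2/3}.$$

**The pilot interval.** From the first $\lfloor\gamma m\rfloor$ samples, compute $\mathcal X=\{x:\hat S(x)\ge q_\alpha/2\}$. Let $J$ be the convex hull of the compact set
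$$\{x\in\mathcal X:\hat G(x)\le\min\nolimits_{\mathcal X}\hat G+L\tau\}.$$
Our output $\hat x$ always lies in $J$. Whenever a step below is undefined, we output $\min J$.

Call $J$ *good* if $x^*\in J$ and $\max_J\ell\le4L\tau$. Apply Corollary 3.3 with $\epsilon=z\tau$. For some $c'=c'(\alpha,\gamma)>0$ and all $z\in[L,\epsilon_0/\tau]$, it gives
$$\Pr[J\text{ is not good}]\le6e^{-c'L^{3/2}},\qquad \Pr[\max\nolimits_J\ell>4z\tau]\le6e^{-c'z^{3/2}} .$$
Regret is at most $\min(1,\ell)$. So intervals that are not good contribute at most
$$24\tau\Big(Le^{-c'L^{3/2}}+\int_L^\infty e^{-c'z^{3/2}}dz\Big)+e^{-\Omega(m)}$$
to the expected regret. Choose $L$ so that this is at most $\gamma\tau$ for large $m$.

Now condition on a good $J$, of length $h\Gamma$. By (1), $\Gamma\le8\sqrt L$. Every $j\in J$ has $S(j)\ge(1-o(1))q_\alpha$. So for any $j$ chosen from $J$ using the pilot, at least $n$ of the remaining log-samples exceed $j$, except with probability $e^{-\Omega(m)}$. We use the first $n$ of them to form the process $Y$ of Lemma 2.3.

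**Short intervals.** If $\Gamma\le\gamma^2$, take $j=\min J$ and output $j+hy$, where $y$ minimizes $Y$ on $[0,\Gamma]$. For large $m$,
$$\ell(\hat x)/\tau\le\min\Big\{4L,\ 2\sup_{[0,2\gamma^2]}|W_n|\Big\}.$$
By Lemma 2.3 and Doob's inequality, the expectation is at most $4\sqrt2\gamma+o(1)$.

**Long intervals.** If $\gamma^2<\Gamma\le8\sqrt L$, put $\zeta=\gamma^3/(20L)$ and $M=5L/\zeta+8\sqrt L$. Let $T$ be the largest multiple of $\zeta$ with $T\le\Gamma-2\zeta$, and let $J'=[j,j+hT]$ have the same center as $J$.

There are finitely many possible values of $T$. For each, Lemma 2.5(b) supplies a continuous rule $\rho_T$ with risk at most $\kappa+\gamma$ on $\mathcal K(T,M)$. Output $j+h\rho_T(\tilde Y)$, where $\tilde Y$ interpolates $Y$ linearly between multiples of $T/m$.

For the analysis, let $\Phi=\Phi_K$ with $K=\tau^{-1/2}$. By (2), on $J$ we have $0\le\Phi\le5L\tau$ and $\Phi=\ell+o(\tau)$. Both margins of $J'$ in $J$ have length between $\zeta h$ and $3\zeta h/2$. Convexity of $\Phi$ then has two consequences.

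- The function $y\mapsto\Phi(j+hy)/\tau$ is $(5L/\zeta)$-Lipschitz on $[0,T]$. It is also $(1-o(1))$-strongly convex.
- We have $\min_{J'}\ell\le5L\tau\cdot3\zeta/\gamma^2\le\gamma\tau$. If $x^*\notin J'$, this follows by interpolating between $x^*$ and the farther endpoint of $J$.

Take any sequence of distributions and good long intervals with $m\to\infty$. By the Arzelà–Ascoli theorem, along a subsequence $T$ is constant and the functions $g$ of Lemma 2.3 converge uniformly. By the first consequence, the limit is $g_k$ for some $k\in\mathcal K(T,M)$. Hence $\tilde Y$ converges in law to $g_k+W$.

The rule $\rho_T$ is continuous and the losses are bounded. Together with the second consequence, this gives $\limsup\mathbf E[\ell(\hat x)\mid J]/\tau\le\kappa+2\gamma$ along the subsequence. The sequence was arbitrary, so this bound holds uniformly.

Altogether, $r_\alpha(m)\le(\kappa+7\gamma+o(1))\tau$. Let $\gamma\to0$. ∎

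### 3.2 High-Confidence Upper Bound

**Definition 3.4.** Let $\mathcal X$ be the set of log-samples with $\hat S\ge\sqrt\epsilon$. For $s,t\in\mathcal X$, let
$$\theta(s,t)=\Big[\frac12-\frac{3\,(\hat G(t)-\hat G(s))}{16\epsilon}\Big]_0^1,\qquad \operatorname{com}(s,t)=s+\theta(s,t)\,(t-s),$$
where $[\cdot]_0^1$ clips to $[0,1]$. The *compromise reserve* with parameter $\epsilon$ is $e^{\hat x}$, where
$$\hat x=\min_{s\in\mathcal X}\max_{t\in\mathcal X}\operatorname{com}(s,t).$$

A compromise is a weighted geometric mean of two sampled prices, with more weight on the one with higher empirical revenue. Note that $\operatorname{com}(s,t)=\operatorname{com}(t,s)$.

**Theorem 3.5.** *Fix $0<c<\frac{8\sqrt6}{9C_\alpha}$. For all sufficiently small $\epsilon$, all $m$ and all $D\in\mathcal D_\alpha$, the compromise reserve has regret at most $\epsilon+2\epsilon^{4/3}$ with probability at least $1-7e^{-cm\epsilon^{3/2}}$.*

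Running it with parameter $\epsilon-2\epsilon^{4/3}$ gives the claimed upper bound on $m_\alpha(\epsilon,\delta)$, because $9/(8\sqrt6)=3\sqrt6/16$.

*Proof.* Apply Lemma 3.2 with $B=\sqrt{2\alpha/3}$ and with $A<4/3$ so close to $4/3$ that $c<2ABq_\alpha$. Let $s$ be the smallest log-sample that is at least $x^*$. Except with probability $e^{-mq_\alpha\epsilon^{4/3}/2}\le e^{-cm\epsilon^{3/2}}$, it exists and satisfies
$$(s-x^*)+\ell(s)=\ln\frac{S(x^*)}{S(s)}\le\epsilon^{4/3}.$$
Assume both events hold. Since $\hat S(s)=\hat S(x^*)$, we have $s\in\mathcal X$ and $\hat\ell(s)\le0$.

It suffices to show that $\operatorname{com}(s,t)$ lies in the interval $I=\{\ell\le\epsilon+2\epsilon^{4/3}\}$ for every $t\in\mathcal X$. Indeed, symmetry gives
$$\min_t\operatorname{com}(s,t)\le\hat x\le\max_t\operatorname{com}(s,t).$$

Fix $t$ and put $\Delta=(\hat G(t)-\hat G(s))/\epsilon$. If $\Delta\ge8/3$, then $\operatorname{com}(s,t)=s\in I$. Otherwise $\hat\ell(t)\le\Delta\epsilon\le3\epsilon$, so Lemma 3.2 applies to $t$. Let $\Phi=\Phi_K$ with $K=\epsilon^{-1/2}$, and define $y\ge0$ by
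$$\tfrac12a_K(t-s)^2=\tfrac34y^2\epsilon .$$
By (2), strong convexity, and $|s-x^*|\le\epsilon^{4/3}$,
$$\tfrac34y^2-o(1)\le\Phi(t)/\epsilon\le\Delta+A+y+o(1).$$
As $A<4/3$, for small $\epsilon$ we obtain
$$\max\big\{\Phi(t)/\epsilon,\ \tfrac34y^2\big\}\le\Delta+\tfrac43+y. \tag{4}$$
Since $\frac34y^2-y\ge-\frac13$, this forces $\Delta\ge-\frac53$. Thus $\theta=\theta(s,t)=\frac12-\frac{3\Delta}{16}$ lies in $(0,\frac{13}{16}]$. Strong convexity and (4) give
$$\Phi(\operatorname{com}(s,t))\le\Phi(s)+\epsilon Q,\qquad Q=\theta\Big(\Delta+\tfrac43+y-\tfrac34(1-\theta)y^2\Big).$$
We have $\Phi(s)\le2\epsilon^{4/3}$, so it remains to show $Q\le1$.

If $\theta\le3/4$, substitute $\Delta=\frac83-\frac{16}3\theta$ and maximize over $y$:
$$Q\le4\theta-\frac{16\theta^2}3+\frac\theta{3(1-\theta)}=1-\frac{(1-2\theta)^2(3-4\theta)}{3(1-\theta)}\le1 .$$
If $\theta>3/4$, then $\Delta+\frac43<0$, and (4) gives $y\le\frac43$. Hence
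$$Q\le\tfrac{13}{16}\big(y-\tfrac9{64}y^2\big)\le\tfrac{13}{16}\cdot\tfrac{13}{12}<1 .\qquad∎$$

## 4 Asymptotic Lower Bounds

The bounds in this section hold for all randomized strategies. We first embed the limit game in the pricing problem and then apply the embedding to both criteria.

### 4.1 Lower Bound Framework: Perturbing Virtual Values

Let $k:\mathbb R\to\mathbb R$ be bounded and measurable. For small $h>0$, let $D_k$ be the distribution on $(0,\infty)$ with hazard rate $1/(v-\phi(v))$, where
$$\phi(v)=\alpha(v-1)+\alpha h\,k\big(h^{-1}\ln v\big).$$
Its virtual value is $\phi$, so $D_k\in\mathcal D_\alpha$ whenever $k$ is nondecreasing. Define $g_k$ on $\mathbb R$ by the formula in Definition 2.4. Unmarked norms and inner products are in $L^2$.

**Lemma 4.1.** *Suppose $k(y)=-M$ for all sufficiently negative $y$, and let $h\to0$.*

*(a) For $D_k$, uniformly on compact sets of $y$,*
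$$S(hy)=q_\alpha\big(1+h(M-y)+O(h^2)\big),\qquad \frac{\ell(hy)}{\alpha h^2}\to g_k(y)-\min g_k .$$

*(b) Let $k_1,k_2$ agree with $k$ outside a compact set, and put $\Lambda_i=\ln(dD_{k_i}/dD_k)$. Then $\sup|\Lambda_i|=O(h)$, and under $D_k$,*
$$\mathbf E\Lambda_1\Lambda_2=\alpha^2q_\alpha h^3\big(\langle k_1-k,k_2-k\rangle+o(1)\big),\qquad \mathbf E\Lambda_i=-\big(\tfrac12+o(1)\big)\mathbf E\Lambda_i^2 .$$

*Proof.* Replacing $k$ by $-M$ changes the hazard rate below $e^{hy}$ by $O(h)$ on an interval of length $O(h)$. Hence
$$-\ln S(hy)=\int_0^{e^{hy}}\frac{dv}{(1-\alpha)v+\alpha+\alpha hM}+O(h^2)=-\ln q_\alpha+h(y-M)+O(h^2).$$
Next, $G'(hy)=\phi/(v-\phi)=\alpha h(y+k(y))+O(h^2)$. Also $x^*=O(h)$, because $\phi$ has the sign of $v-1$ when $|v-1|>h\|k\|_\infty$. Integration proves (a).

A density is the hazard rate times the survival function. Therefore $\Lambda_i(v)=\alpha h\,(k_i-k)(h^{-1}\ln v)+O(h^2)$, uniformly in $v$. On compact sets, $h^{-1}\ln v$ has density $(1+o(1))q_\alpha h$. This gives the second moments. Expanding the identity $\mathbf Ee^{\Lambda_i}=1$ gives the mean. ∎

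Write $N=\alpha^2q_\alpha mh^3$. The next lemma is a standard change of measure. It plays the role that Pinsker's inequality plays in the reduction to classification of [HMR18].

**Lemma 4.2.** *Fix $k,k_1$ as in Lemma 4.1, with $\|k_1-k\|>0$. Suppose an event has probability at least $1/2$ under $m$ samples from $D_k$, and at most $\delta$ under $m$ samples from $D_{k_1}$. The event may also depend on independent randomness. Then, as $h,\delta\to0$,*
$$N\ge\frac{2-o(1)}{\|k_1-k\|^2}\ln\frac1\delta .$$

*Proof.* Under $D_k$, the log-likelihood ratio of the whole sample has mean $-H$, where $H=(\frac12+o(1))N\|k_1-k\|^2$. Its variance is at most $3H$. By Chebyshev's inequality, it is at least $-H-4\sqrt H$ with probability at least $3/4$. Hence $\delta\ge\frac14e^{-H-4\sqrt H}$, and so $H\ge(1-o(1))\ln\delta^{-1}$. ∎

### 4.2 Applications

**Expected revenue lower bound.** Together with Theorem 3.1, the following theorem gives the formula for $m_\alpha(\epsilon)$.

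**Theorem 4.3.** $r_\alpha(m)\ge(\kappa-o(1))\,(C_\alpha/m)^{2/3}$.

*Proof.* Choose $h$ so that $N=1$. Then $\tau=\alpha h^2=(C_\alpha/m)^{2/3}$. Fix a prior $\pi$ on $k_1,\dots,k_r\in\mathcal K(T,M)$, and let $k_0=0$ on $[0,T]$. Extend all these functions by $-M$ on the left and $M$ on the right. Every $D_{k_i}$ has its optimal log-price in $[0,hT]$, so we may clip the output of a strategy to that interval.

Let $Z_i$ be the likelihood ratio of $D_{k_i}^m$ to $D_{k_0}^m$. By Lemma 4.1(a), the $\pi$-average regret of any strategy, divided by $\tau$, is at least
$$\mathbf E_{D_{k_0}}\Big[\min_{y\in[0,T]}\sum_i\pi_iZ_i\,\big(g_{k_i}(y)-\min g_{k_i}\big)\Big]-o(1).$$
By Lemma 4.1(b) and the Lindeberg central limit theorem, $(Z_i)_i$ converges in law to
$$\Big(\exp\Big(\int_0^Tk_i\,dW-\frac12\int_0^Tk_i^2\Big)\Big)_i .$$
By the Cameron–Martin formula, these are the likelihood ratios in the limit game. The expression in brackets is continuous and nonnegative in $(Z_i)_i$. So the lower limit of its expectation is at least the Bayes risk of $\pi$ in the game. Apply Lemma 2.5(a) and take the supremum over $T$ and $M$. ∎

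**High-confidence lower bound.** Here two hard distributions suffice.

**Theorem 4.4.** *As $\epsilon,\delta\to0$,* $\;m_\alpha(\epsilon,\delta)\ge(\frac{3\sqrt6}{16}-o(1))\,C_\alpha\epsilon^{-3/2}\ln\delta^{-1}$.

*Proof.* Set $\alpha h^2=\epsilon$, so that $N=m\epsilon^{3/2}/C_\alpha$. Let $b=\sqrt{2/3}$ and fix $M>2b$. Let $k_+,k_-,k_0$ all equal $-M$ on $(-\infty,-b)$ and $M$ on $(b,\infty)$. On $[-b,b]$, let them equal $M$, $-M$ and $0$, respectively.

The function $g_{k_\pm}$ is minimized at $\mp b$, and
$$g_{k_\pm}(0)-\min g_{k_\pm}=Mb-b^2/2>1 .$$
So for small $\epsilon$, every price $p\ge1$ has regret above $\epsilon$ under $D_{k_+}$, and every price $p\le1$ has regret above $\epsilon$ under $D_{k_-}$. One of these two events has probability at least $1/2$ under $D_{k_0}$.

Since $\|k_\pm-k_0\|^2=2bM^2$, Lemma 4.2 gives $N\ge(1-o(1))\ln\delta^{-1}/(bM^2)$. Let $M\downarrow2b$ and note that $1/(4b^3)=3\sqrt6/16$. ∎

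## 5 Negative Results for the Empirical Reserve

### 5.1 Expected Revenue

**Theorem 5.1.** *The worst-case expected regret of the empirical reserve on $\mathcal D_\alpha$ is at least $(\kappa_{\rm emp}-o(1))(C_\alpha/m)^{2/3}$. Moreover, $\kappa_{\rm emp}>\kappa$.*

The strict inequality holds because a small perturbation of a Brownian path can move its minimizer a long way.

**Lemma 5.2.** *There is a universal $c>0$ with the following property. Let $g$ be continuous and $1$-strongly convex on a compact interval, and let $0<\sigma\le\frac12$. Let $X$ minimize $g+\sqrt{1-\sigma^2}\,W+\sigma W'$, where $W'$ is an independent Brownian motion. Then*
$$\mathbf Eg(X)-\min g\le0.02\qquad\text{or}\qquad \mathbf E\operatorname{Var}(X\mid W)\ge c\sigma .$$

*Proof.* Translate so that $g(0)=\min g=0$. Then $g(y)\ge y^2/2$. Let $b=10^{-4}$.

Suppose neither $b$ nor $-b$ is a point of the domain with $g\le0.01$. By convexity, $g(y)\ge100|y|-0.01$ on the domain. Inequality (5) in Appendix A gives $\mathbf Eg(X)\le\mathbf E\max(W-g)$. The maximum of $W(y)-100|y|$ on each half-line has mean $1/200$, so the first alternative holds.

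By reflection, we may now assume $0\le g\le0.01$ on $[0,b]$. Put $V=\sqrt{1-\sigma^2}\,W+\sigma W'$, $I_1=[0,b/3]$, and $I_2=[2b/3,b]$. Let $\psi$ be $0$ to the left of $b/3$, be $1$ to the right of $2b/3$, and be linear in between. Write
$$V=V^\circ+\xi\psi,\qquad \xi=V(2b/3)-V(b/3).$$
Let $\mathcal E$ be the event that the minima of $V^\circ$ on $I_1$ and on $I_2$ both lie in $[-7,-6]$, and that $V^\circ(y)+y^2/2\ge-1$ for all real $y\notin I_1\cup I_2$. Its probability $p$ is positive and does not depend on $g$ or $\sigma$.

On $\mathcal E$, the threshold $t=\min_{I_1}(g+V^\circ)-\min_{I_2}(g+V^\circ)$ satisfies $|t|\le2$. If also $|\xi|\le3$, then $X\in I_2$ when $\xi<t$, and $X\in I_1$ when $\xi>t$.

Resample $W'$ and mark the resulting objects with a tilde. The events $\mathcal E$ and $\tilde{\mathcal E}$ are independent and equally likely given $W$, so $\Pr[\mathcal E\cap\tilde{\mathcal E}]\ge p^2$. The pair $(\xi,\tilde\xi)$ is independent of $(V^\circ,\tilde V^\circ)$. It is Gaussian, with variances $b/3$ and correlation $1-\sigma^2$.

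Condition on $(V^\circ,\tilde V^\circ)$ in $\mathcal E\cap\tilde{\mathcal E}$, and assume by symmetry that $t\ge\tilde t$. On the square
$$t-\sigma<\xi<t<\tilde\xi<t+\sigma,$$
the density of $(\xi,\tilde\xi)$ is $\Omega(1/\sigma)$, so the square has probability $\Omega(\sigma)$. On it, $X\in I_2$ and $\tilde X\in I_1$. Hence $\mathbf E\operatorname{Var}(X\mid W)=\frac12\mathbf E(X-\tilde X)^2=\Omega(\sigma)$. ∎

*Proof of Theorem 5.1.* Consider the limit game with noise $sW$, where $s=\sqrt{1-\sigma^2}$. Rescaling $y$ by $s^{2/3}$ shows that its value, after taking the supremum over $T$ and $M$, is $s^{4/3}\kappa$. The average $\mathbf E[X\mid W]$ is a function of the observation $g+sW$, so it is a valid rule in this game. Strong convexity gives
$$g(\mathbf E[X\mid W])\le\mathbf E[g(X)\mid W]-\tfrac12\operatorname{Var}(X\mid W).$$
By Lemma 5.2,
$$(1-\sigma^2)^{2/3}\kappa\le\max\{0.02,\ \kappa_{\rm emp}-c\sigma/2\}.$$
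For small $\sigma$, this and Lemma 2.6 imply $\kappa<\kappa_{\rm emp}$.

For the regret bound, take $N=1$ and $\tau=\alpha h^2$. Fix $k\in\mathcal K(T,M)$, and let $M_0=\max g_k-\min g_k$ on $[0,T]$. Extend $k$ by $-M'$ on the left and $M'$ on the right, where $M'>\max\{M,M_0,T+1\}$.

Consider $D_k$ and the window $[-h,h(T+1)]$. By Lemma 4.1(a), for large $m$ the regret exceeds $M_0\tau$ outside the window. Inside it, $S\ge q_\alpha+\Omega(h)$. As $mh^2\to\infty$, with probability tending to one $\hat S\ge q_\alpha$ throughout the window. In that case the empirical reserve either lies outside the window or minimizes $\hat G$ on it.

Condition on the number $n\sim q_\alpha m$ of log-samples above $-h$, and apply Lemma 2.3 with $j=-h$. The rescaled minimizer of $\hat G$ on the window converges in law to the unique minimizer $X_{M'}$ of $g_k+W$ on $[-1,T+1]$. Therefore
$$\liminf\mathbf E[\text{regret}]/\tau\ge\mathbf E\min\{M_0,\ g_k(X_{M'})-\min g_k\}.$$
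As $M'\to\infty$, $X_{M'}$ converges almost surely to the minimizer on $[0,T]$. Clipping to $[0,T]$ does not increase $g_k$. By Fatou's lemma, the lower limit of the right side is at least the risk at $k$ of the minimizing rule. Take the supremum over $T$, $M$ and $k$. ∎

### 5.2 High Confidence

**Theorem 5.3.** *Suppose the empirical reserve with $m$ samples has regret at most $\epsilon$ with probability at least $1-\delta$ for every $D\in\mathcal D_\alpha$. Then, as $\epsilon,\delta\to0$,*
$$m\ge\Big(\frac3{\sqrt2}-o(1)\Big)C_\alpha\epsilon^{-3/2}\ln\frac1\delta=\Big(\frac8{\sqrt3}-o(1)\Big)m_\alpha(\epsilon,\delta).$$

*Proof.* Set $\alpha h^2=\epsilon$. By Theorem 4.4, $N\to\infty$. Fix $\sqrt2<b'<b<2$ and $0<\gamma<1/4$, and define
$$k_1(y)=-3\cdot\mathbf 1_{y<-1},\qquad k(y)=k_1(y)+\min\{0,\ \gamma(y-b)-y\}\,\mathbf 1_{y<b}.$$
Let $\mathcal A$ be the event that the empirical reserve exceeds $e^{hb'}$. We have $D_{k_1}\in\mathcal D_\alpha$ and $g_{k_1}(b')-\min g_{k_1}=b'^2/2>1$. So for small $\epsilon$, the event $\mathcal A$ has probability at most $\delta$ under $D_{k_1}$.

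The function $k$ has only upward jumps. Its slope is at least $-(1-\gamma)$ and vanishes outside a compact set. Hence $D_k\in\mathcal D_{\alpha\gamma/2}$ for small $h$. The unique minimizer of $g_k$ is $b$. So under $D_k$ we have $x^*/h\to b$, and there is a constant $\zeta>0$ with $\ell(x)>4\zeta\epsilon$ for all $x\le hb'$.

Apply Corollary 3.3 to the class $\mathcal D_{\alpha\gamma/2}$ at level $\zeta\epsilon$. With probability tending to one, $\hat\ell(x)>0$ for all $x\le hb'$. Moreover, $S(x^*)\ge q_\alpha+\Omega(h)$ by Lemma 4.1(a), and $mh^2\to\infty$. So $\hat S(x^*)\ge q_\alpha$ with probability tending to one. The first log-sample above $x^*$ then passes the guard and has $\hat\ell\le0$. Thus the probability of $\mathcal A$ under $D_k$ tends to one.

Lemma 4.2 now gives $N\ge(2-o(1))\ln\delta^{-1}/\|k_1-k\|^2$. As $\gamma\to0$ and $b\to\sqrt2$, the squared norm tends to $\int_0^{\sqrt2}y^2dy=2\sqrt2/3$. The theorem follows. ∎

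## References

- [ABB22] A. Allouah, A. Bahamou, O. Besbes. Pricing with samples. *Operations Research*, 2022.
- [Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- [Bre96] L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- [BY02] P. Bühlmann, B. Yu. Analyzing bagging. *Ann. Statist.*, 2002.
- [CR14] R. Cole, T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
- [DRY15] P. Dhangwatnotai, T. Roughgarden, Q. Yan. Revenue maximization with a single sample. *Games Econ. Behav.*, 2015.
- [GHZ19] C. Guo, Z. Huang, X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.
- [HKMV26] S. Hanneke, A. Kalavasis, S. Moran, G. Velegkas. On the learning curves of revenue maximization. arXiv:2604.26922.
- [HMR18] Z. Huang, Y. Mansour, T. Roughgarden. Making the most of your samples. *SIAM J. Comput.* 47(3):651–674, 2018. arXiv:1407.2479.
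- [HMS08] J. Hartline, V. Mirrokni, M. Sundararajan. Optimal marketing strategies over social networks. *WWW*, 2008.
- [Jan13] S. Janson. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.*, 2013.
- [JLM10] S. Janson, G. Louchard, A. Martin-Löf. The maximum of Brownian motion with parabolic drift. *Electron. J. Probab.* 15:1893–1929, 2010.
- [JTWZ26] Y. Jin, W. Tang, Y. Wang, M. Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982.
- [KMT75] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete*, 1975.
- [KP90] J. Kim, D. Pollard. Cube root asymptotics. *Ann. Statist.*, 1990.
- [LC86] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- [LV21] J. C. H. Lee, P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.
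- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- [MU05] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

## A Missing Proofs from Section 2

*Proof of Lemma 2.3.* For the conditioned log-samples $x_i$, the variables $1-S(x_i)/S(j)$ are uniform. Let $U$ be their empirical c.d.f., and define
$$W_n(z)=\frac{-\ln\big(1-U(1-e^{-hz})\big)-hz}\tau .$$
The stated identity follows from $\ln(S(j)/S(j+hy))=h(y+\alpha hg(y))$.

By [KMT75], there is a coupling with Brownian motions $V_n$ such that, uniformly in $u$,
$$U(u)-u=n^{-1/2}\big(V_n(u)-uV_n(1)\big)+O_P(n^{-1}\ln n).$$
Expand the logarithm and use $\tau\sim\sqrt{h/n}$. This gives $W_n(z)=h^{-1/2}V_n(hz)+o_P(1)$ uniformly on compact sets. The leading term is a standard Brownian motion. ∎

*Proof of Lemma 2.5.* Let $P_k$ be the law of $g_k+W$. The loss $g_k(y)-\min g_k$ is bounded, convex and Lipschitz in $y$, and Lipschitz in $k\in L^2$. By the Cameron–Martin formula and Pinsker's inequality, the total variation distance between $P_k$ and $P_{k'}$ is at most $\|k-k'\|/2$. So the risk is Lipschitz in $k$, uniformly over rules.

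The set $\mathcal K(T,M)$ is totally bounded in $L^2$. Hence $\kappa(T,M)$ is the supremum of the minimax risks of its finite subsets. For a finite subset, the minimax theorem equates the minimax risk of randomized rules with the largest Bayes risk. By convexity, a randomized rule can be replaced by its mean. This proves (a).

For (b), any rule $\rho$ can be approximated in $L^2(P_0)$ by continuous $[0,T]$-valued rules $\rho'$. Since $\mathbf E_{P_0}(dP_k/dP_0)^2\le e^{M^2T}$, the Cauchy–Schwarz inequality gives
$$\mathbf E_{P_k}|\rho-\rho'|\le e^{M^2T/2}\|\rho-\rho'\|_{L^2(P_0)} .$$
So the risks are approximated uniformly in $k$. ∎

*Proof of Lemma 2.6.* The inequality $\kappa\le\kappa_{\rm emp}$ is immediate.

For the lower bound, let $b=2^{-1/3}$ and $T=2b$, and put the uniform prior on $k\equiv0$ and $k\equiv-2b$. The losses are $y^2/2$ and $(y-2b)^2/2$. A sufficient statistic has law $N(\pm1,1)$. When it equals $z$, the posterior risk is $\frac{b^2}2\operatorname{sech}^2z$. With $Z$ standard normal, the inequality $\cosh z\le e^{z^2/2}$ gives
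$$\kappa\ge\frac{b^2}2e^{-1/2}\,\mathbf E\operatorname{sech}Z\ge2^{-5/3}(2e)^{-1/2}>0.135 .$$

For the upper bound, translate $g=g_k$ so that $g(0)=\min g=0$. Since $-W$ is a Brownian motion, we may take $X$ to maximize $W-g$. For $\theta\in(0,1)$, the process $\theta W(y/\theta^2)$ is also a Brownian motion. Evaluating it at $y=\theta^2X$ and using strong convexity,
$$
\begin{aligned}
\mathbf E[W(X)-g(X)]&\ge\mathbf E[\theta W(X)-g(\theta^2X)]\\
&\ge\mathbf E\big[\theta W(X)-\theta^2g(X)+\tfrac12\theta^2(1-\theta^2)X^2\big].
\end{aligned}
$$
Rearrange, divide by $1-\theta$, and let $\theta\to1$ to obtain
$$2\,\mathbf Eg(X)\le\mathbf E[W(X)-X^2]. \tag{5}$$
For $g(y)=y^2/2$ on the whole line this is a known identity; see [Jan13].

By [JLM10, (1.7) and (2.5)], $\mathbf E\max_{y\in\mathbb R}(W(y)-y^2)=2^{-1/3}\cdot0.99619\ldots<0.792$. Hence $\kappa_{\rm emp}<0.396$. ∎

## B Missing Proofs from Section 3

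*Proof of inequality (3).* Let $\lambda,\mu>0$. A violation implies one of two events, for some $t\ge0$:

- The interval $(q,q+t]\subseteq[0,1]$ contains more than $m((1+\mu)t+\lambda)$ points.
- The interval $(q-t,q]\subseteq[0,1]$ contains fewer than $m((1-\mu)t-\lambda)$ points.

The first event is preserved by adding points, and the second by deleting points. A Poisson variable with mean $m$ has median $m$. So each event has at most twice the probability that it has under a Poisson process of rate $m$. This is the usual Poissonization argument [MU05].

Let $\Pi_t$ count the points of that process within distance $t$ of $q$, on the relevant side. Put $\vartheta=2\mu/(1+\mu)$. Since $i!\ge2^{i-1}$,
$$e^{\pm\vartheta}-1\mp\vartheta\le\frac{\vartheta^2}{2-\vartheta}=\vartheta\mu .$$
On the first and second events respectively, the mean-one martingale
$$\exp\big(\pm\vartheta\Pi_t-mt(e^{\pm\vartheta}-1)\big)$$
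therefore exceeds $e^{\vartheta m\lambda}$ at some time. By Ville's maximal inequality, each of these has probability at most $e^{-\vartheta m\lambda}$. The total failure probability is at most $4e^{-2m\lambda\mu/(1+\mu)}$. ∎
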